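\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ev}{ev}

\title{Which Groups of Polytopic Subsystems with a Common Parameter
Can Be Stabilized by Linear Time-Invariant Feedback?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider uncoupled polytopic subsystems that depend on one common
unknown constant parameter, and we ask which groups of them can be
robustly stabilized by linear time-invariant state feedback of
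arbitrary finite order. Disjoint stabilizable groups can be merged.
We prove that there is no other general rule: every family of groups
closed under disjoint unions occurs, already for two vertices and one
input per subsystem. For some such networks, every actuator needs
information from every other subsystem. For identical subsystems, the
stabilizable numbers of copies can form any additive semigroup, using
three vertices. The classifications carry over to reliable guaranteed
cost control when an integrator is placed at each input, the actuator
failures are partial and the interconnections are matched.
\textit{MSC-class: 93A14, 93D09, 93D15.}
\end{abstract}

\section{Introduction}

Decentralized control is usually studied as a way of coping with the
physical interconnections of a large system. Pujol, Rodellar and
Rossell \cite{PRR} give linear matrix inequalities (LMI) for a
decentralized reliable guaranteed cost control of polytopic
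subsystems, using the slack variables of \cite{ATB}. Their model
contains a second link between the subsystems, which their design does
not exploit: all of them depend on the \emph{same} unknown point
$\alpha$ of a simplex. Suppose that the physical interconnections are
removed and only this link remains. Can it make cooperation between
the controllers necessary, and which patterns of cooperation can it
impose?

For a known plant, the obstruction to decentralized stabilization is
given by the fixed modes \cite{WD}, and uncoupled stabilizable
subsystems have no unstable ones. Conditions under which an optimal
controller inherits the structure of the plant, or is completely
decentralized, are studied in \cite{HBS} and \cite{MCJ}. For uncertain
plants, the closest theory is that of simultaneous stabilization
(see \cite{VV}, \cite{GB} and \cite{Blo}). It shows that more inputs
and outputs allow more generic plants to be stabilized together. It
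also contains a first instance of our phenomenon: the obstruction for
two plants is a parity condition (\cite{YBL}, \cite{VV}), and it
disappears when each plant is duplicated. Recently, controller memory
\cite{ZOS} and nonlinearity \cite{SHW} have been shown to help in
robust stabilization even when the state is measured. In view of
\cite{ZOS}, a neighbouring subsystem might help merely by serving as
memory. Our impossibility results therefore cover linear
time-invariant (LTI) controllers of every finite order, while our
positive results use constant gains. We know of no published
description of the stabilizable groups of a polytopic network.

We answer the question in four statements. Each is realized with one
input per subsystem.
\begin{enumerate}
\item The stabilizable groups of a network can form any family that is
closed under disjoint unions. Two vertices suffice
(Theorem~\ref{thm:groups}).
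\item For every $N\ge2$ there is a stabilizable two-vertex network of
$N$ subsystems for which every stabilizing LTI controller uses all
$N(N-1)$ communication links (Theorem~\ref{thm:links}).
\item The numbers of copies of one subsystem that can be stabilized
together can form any set closed under addition, such as the multiples
of $7$ or $\{3,5,6,8,9,10,\dots\}$. Three vertices suffice
(Theorem~\ref{thm:copies}).
\item The least stabilizable number of copies can be any integer
$q\ge2$, for a subsystem with two vertices and seven states
(Theorem~\ref{thm:seven}).
\end{enumerate}
The common tool is a subsystem that encodes a given space of
polynomials, so that stabilization is governed by polynomial matrices
of constant determinant. Theorem~\ref{thm:rel} returns to the reliable
guaranteed cost problem of \cite{PRR}, with input integrators, partial
failures and matched interconnections.

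Throughout, $\|\cdot\|$ is the Euclidean norm, $e_j$ is the $j$th unit
vector and $\ii=\sqrt{-1}$. We use multi-indices, so that
$\tau^\beta=\prod_j\tau_j^{\beta_j}$ and $|\beta|=\sum_j\beta_j$. We
abbreviate
$$
f=f(s)=\frac{1}{s+1},\qquad b=b(s)=\frac{s-1}{s+1}=1-2f .
$$

\section{Problem statement}

A \emph{network} consists of $N$ real subsystems
\begin{equation}\label{sys}
\dot x_i=A_i(\alpha)x_i+B_i(\alpha)u_i,\qquad i=1,\dots,N .
\end{equation}
Interconnections and failures are added in Section~\ref{sec:rel}.

\medskip
\textit{Uncertain model}

The matrices are
$A_i(\alpha)=\sum_{k=1}^L\alpha_kA_{ik}$ and
$B_i(\alpha)=\sum_{k=1}^L\alpha_kB_{ik}$. The vector $\alpha$ is
constant, unknown and common to all subsystems, and it belongs to
$$
\Pi=\Big\{\alpha\in\R^L:\ \alpha_k\ge0,\ \sum_k\alpha_k=1\Big\}.
$$
In the constructions we give matrices that are affine in a vector
$\theta\in\R^{L-1}$. We then put $\theta=\sum_k\alpha_k\theta^{(k)}$,
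where the $\theta^{(k)}$ are the vertices of a simplex circumscribed
about the ball $\|\theta\|\le\rho$. We call $\rho$ the \emph{radius}
of the model. For $L=2$ this means $\theta\in[-\rho,\rho]$.

\medskip
\textit{Controllers}

A \emph{group} is a nonempty set $H\subseteq\{1,\dots,N\}$. Its
stacked state and input are $x_H$ and $u_H$. A \emph{controller} for
$H$ is a real system of any finite order,
\begin{equation}\label{ctrl}
\dot x_c=A_cx_c+B_cx_H,\qquad u_H=C_cx_c+D_cx_H,
\end{equation}
whose matrices do not depend on $\alpha$. Order zero gives a constant
gain. The transfer matrix is denoted by $C(s)$, and $C_{ji}(s)$ is its
block from $x_i$ to $u_j$.

\begin{defn}
A group is \emph{stabilizable} if some controller (\ref{ctrl}) makes
its closed-loop matrix Hurwitz for all $\alpha\in\Pi$. It is
\emph{exactly stabilizable} if some constant gain places all the
closed-loop eigenvalues at $-1$ for all $\alpha\in\Pi$. For a single
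subsystem $\Sigma$, we denote by $S(\Sigma)$ the set of integers
$N\ge1$ such that the group of $N$ copies of $\Sigma$ is stabilizable.
\end{defn}

\textit{Objective}

We want to determine all the families of stabilizable groups and all
the sets $S(\Sigma)$ that can occur. The problem is trivial if each
subsystem has its own independent parameter. A group is then
stabilizable if and only if each member is, since one can freeze the
parameters of the other members and absorb those members into the
controller.

\section{Main results}

\subsection{Instrumental tools}

For $\rho>0$ let
$$
\mathcal C_\rho=\{\zeta e:\ \zeta\in\C,\ |\zeta|<\rho/4,\
e\in\R^{L-1},\ \|e\|=1\}.
$$
The first lemma combines the slit-plane map of the gain margin problem
\cite{KT} with the Schwarz lemma for the spectral radius (compare
\cite[Section 10]{ALY}). Its constant does not depend on the degree.

\begin{lem}[Schwarz lemma]\label{lem:schwarz}
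Let $\Phi(s,\tau)$ be a polynomial in $\tau\in\C^{L-1}$ whose
coefficients are holomorphic in $\operatorname{Re}s>0$. Suppose that
$\Phi(s,f(s)b(s)\theta)\ne0$ for $\operatorname{Re}s>0$ and all real
$\theta$ with $\|\theta\|\le\rho$. Then $\Phi(1,\cdot)$ has no zero in
$\mathcal C_\rho$.
\end{lem}

\begin{proof}
Fix a real unit vector $e$ and write
$\Phi(s,\zeta e)=\sum_{k=0}^Dc_k(s)\zeta^k$. Taking $\theta=0$ shows
that $c_0$ has no zero. Let $\mu_1(s),\dots,\mu_D(s)$ be the roots of
$\sum_kc_k(s)\mu^{D-k}$, with multiplicity. The zeros of
$\zeta\mapsto\Phi(s,\zeta e)$ are the reciprocals of the nonzero
$\mu_j(s)$.

The number $x=\rho fb\mu_j(s)$ is never real with $|x|\ge1$, because
$\theta=\rho e/x$ would then contradict the hypothesis. Hence the
principal root $R=\sqrt{1-x^2}$ has positive real part, and
$$
\Big|\frac{x}{1+R}\Big|^2=\frac{|1-R|}{|1+R|}<1 .
$$
For $k\ge1$ put
$$
\sigma_k(s)=\sum_{j=1}^D
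\left(\frac{\rho f\mu_j(s)}{1+\sqrt{1-(\rho fb\mu_j(s))^2}}\right)^k .
$$
This is the sum of a holomorphic function over the roots of a
polynomial with nonvanishing leading coefficient, so it is holomorphic
by the residue formula. We have shown that $|b^k\sigma_k|\le D$. The
function $b$ maps the half-plane conformally onto the unit disc, with
$b(1)=0$. The maximum principle on $|b|\le r$, with $r\uparrow1$,
gives
$$
|\sigma_k(1)|=\Big|\sum_j\big(\rho\mu_j(1)/4\big)^k\Big|\le D
\qquad(k\ge1).
$$
Thus $\sum_j(1-z\rho\mu_j(1)/4)^{-1}$ has no pole in $|z|<1$, that is,
$|\mu_j(1)|\le4/\rho$ for all $j$.
\end{proof}

\begin{lem}[Argument bound]\label{lem:arg}
Let $\rho>4$, and let $h$ be a polynomial of degree at most $D$ with
no zero in $\mathcal C_\rho$. If $|\zeta|\le1$, then
$h(\zeta e_1)/h(0)$ has an argument of modulus at most $2\pi D/\rho$.
\end{lem}

\begin{proof}
The quotient is a product of at most $D$ factors $1-\zeta/\zeta_j$
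with $|\zeta_j|\ge\rho/4$. Each has an argument of modulus at most
$\arcsin(4/\rho)\le2\pi/\rho$.
\end{proof}

The next lemma is standard in algebraic $K$-theory \cite{Mil}.

\begin{lem}[Lifting]\label{lem:lift}
Let $\ev:\R[\tau]\to\mathcal R$ be a surjective ring homomorphism, and
let $X$ be a square matrix over $\mathcal R$ with $\det X=1$. Suppose
that $X$ is diagonal, or that $\mathcal R$ is a finite product of
copies of $\R$. Then $X=\ev(U)$ for a real polynomial matrix $U$ with
$\det U=1$.
\end{lem}

\begin{proof}
An elementary matrix $E_{ij}(a)=I+ae_ie_j^T$, $i\neq j$, is lifted by
lifting $a$. So it suffices to write $X$ as a product of elementary
matrices. Over a product of copies of $\R$, apply Gaussian elimination
in one factor at a time. A diagonal matrix of determinant one is a
product of matrices that differ from the identity in one block
$\diag(a,a^{-1})$, and
$$
\diag(a,a^{-1})=
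E_{12}(a)E_{21}(-a^{-1})E_{12}(a-1)E_{21}(1)E_{12}(-1).
$$
\end{proof}

\subsection{Polynomial conditions for stabilization}

Let $\V$ be a finite-dimensional space of real polynomials in
$\tau=(\tau_1,\dots,\tau_{L-1})$, not all of which vanish at $0$.
Choose a basis $p_m=\sum_\beta p_{m\beta}\tau^\beta$, $m=0,\dots,r$,
with $p_0(0)=1$ and $p_m(0)=0$ for $m\ge1$. Choose $d\ge1$ with
$\deg p_0\le d$ and $\deg p_m\le d+1$. For each $\beta\ne0$, fix an
index $j(\beta)$ with $\beta_{j(\beta)}>0$ and put
$\beta^-=\beta-e_{j(\beta)}$.

The subsystem $\Sigma(\V)$ has one input $u$ and the scalar states
$w,\eta_\beta,y_\beta,\xi_m$, with equations
\begin{equation}\label{real}
\left\{
\begin{array}{ll}
\dot w=-w+u,&\\[1ex]
\dot\eta_\beta=-\eta_\beta+y_\beta,&0\le|\beta|<d,\\[1ex]
\dot y_\beta=-y_\beta+\theta_{j(\beta)}
 (y_{\beta^-}-2\eta_{\beta^-}),&0<|\beta|\le d,\\[1ex]
\dot\xi_m=-\xi_m+\sum_{\beta\ne0}p_{m\beta}\,
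 \theta_{j(\beta)}\,y_{\beta^-},\quad&1\le m\le r.
\end{array}\right.
\end{equation}
The symbol $y_0$ is not a state. It stands for
\begin{equation}\label{y0}
y_0=u-2w-\sum_{\beta\ne0}p_{0\beta}\,y_\beta .
\end{equation}
Since (\ref{y0}) does not contain $\theta$, the matrices $A(\theta)$
and $B(\theta)$ of $\Sigma(\V)$ are affine in $\theta$.

\begin{lem}\label{lem:real}
Let $n$ be the order of $\Sigma(\V)$, and let $\nu(s,\tau)$ be the
column whose entries in the positions $w,\eta_\beta,y_\beta,\xi_m$ are
$$
f\,p_0(\tau),\qquad fb\,\tau^\beta,\qquad b\,\tau^\beta,\qquad
p_m(\tau).
$$
Then, for $\tau=fb\,\theta$,
$$
\det(sI-A(\theta))=(s+1)^np_0(\tau),\qquad
(sI-A(\theta))^{-1}B(\theta)=\frac{\nu(s,\tau)}{p_0(\tau)} .
$$
Every entry of the polynomial vector $\nu(1,\cdot)$ belongs to $\V$.
\end{lem}

\begin{proof}
First regard $u$ and $y_0$ as independent inputs of (\ref{real}).
After a reordering of the states, the state matrix is triangular with
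diagonal entries $-1$. The transfer relations are
$$
w=fu,\qquad \eta_\beta=fy_\beta,\qquad y_\beta=\tau^\beta y_0,\qquad
b\,\xi_m=p_m(\tau)y_0 .
$$
So the right side of (\ref{y0}) equals $bu+(1-p_0(\tau))y_0$. Closing
this scalar loop multiplies the characteristic polynomial $(s+1)^n$ by
the return difference $p_0(\tau)$, and it gives $y_0=bu/p_0(\tau)$.
Both formulas follow. The last claim holds because $b(1)=0$.
\end{proof}

Now consider a group of subsystems $\Sigma(\V_i)$, $i\in H$. Let
$\V_H$ be the real span of the products $\prod_{i\in H}v_i$ with
$v_i\in\V_i$. For $N$ copies of $\Sigma(\V)$ we write $\V^N$. Let
$$
P(\tau)=\diag\big(p_0^{(i)}(\tau)\big)_{i\in H},\qquad
Z(s,\tau)=\diag\big(\nu_i(s,\tau)\big)_{i\in H},
$$
and associate with a controller the square matrix
$$
M(s,\tau)=P(\tau)-C(s)Z(s,\tau).
$$

\begin{prop}\label{prop}
Let the model have radius $\rho$.
\begin{enumerate}
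\item[(i)] Suppose that there is a matrix $U(\tau)$, with rows and
columns indexed by $H$, such that $\det U=1$ and the entries of column
$i$ belong to $\V_i$. Then $H$ is exactly stabilizable.
\item[(ii)] If a controller stabilizes $H$, then some $h\in\V_H$ has
no zero in $\mathcal C_\rho$. If $1$ is not an eigenvalue of $A_c$,
one can take $h=\det M(1,\cdot)$.
\end{enumerate}
\end{prop}

\begin{proof}
Define
\begin{equation}\label{Phi}
\Phi(s,\tau)=\det\begin{pmatrix}P-D_cZ&-C_c\\-B_cZ&sI-A_c\end{pmatrix}
=\det(sI-A_c)\det M(s,\tau).
\end{equation}
The first expression shows that $\Phi$ is a polynomial in $\tau$ whose
coefficients have no finite pole other than $s=-1$. Let $n_H$ be the
total order of the group. By Lemma~\ref{lem:real}, the group has
characteristic polynomial $(s+1)^{n_H}\det P$ and transfer matrix
$ZP^{-1}$, at $\tau=fb\,\theta$. Its closed-loop characteristic
polynomial is therefore
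\begin{equation}\label{chi}
(s+1)^{n_H}\det P\,\det(sI-A_c)\det(I-CZP^{-1})
=(s+1)^{n_H}\Phi(s,fb\,\theta).
\end{equation}

(i) Replacing $U$ by $U(0)^{-1}U$, we may assume that $U(0)=I$. The
entries of column $i$ of $P-U$ then belong to $\V_i$ and vanish at
$0$. So they are linear combinations of the $p_m^{(i)}$, $m\ge1$,
which are entries of $\nu_i$. Hence $P-U=KZ$ for a constant matrix
$K$. This gain gives $M=U$, and (\ref{chi}) equals $(s+1)^{n_H}$.

(ii) By (\ref{chi}) and Lemma~\ref{lem:schwarz}, $\Phi(1,\cdot)$ has
no zero in $\mathcal C_\rho$. At $s=1$, column $i\in H$ of the block
matrix in (\ref{Phi}) has entries in $\V_i$, and the remaining columns
are constant. Thus $\Phi(1,\cdot)\in\V_H$. The last claim follows from
the second expression in (\ref{Phi}).
\end{proof}

\begin{exmp}\label{ex}
Take $L=2$, $\rho=5$, $p_0=1-\tau^2$, $p_1=\tau$ and
$p_2=\tau^3-2\tau$. With $y_0=u-2w+y_2$, the subsystem is
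$$
\begin{array}{ll}
\dot w=-w+u,&\\
\dot\eta_0=-\eta_0+y_0,&\dot y_1=-y_1+\theta(y_0-2\eta_0),\\
\dot\eta_1=-\eta_1+y_1,&\dot y_2=-y_2+\theta(y_1-2\eta_1),\\
\dot\xi_1=-\xi_1+\theta y_0,\qquad&\dot\xi_2=-\xi_2+\theta(y_2-2y_0).
\end{array}
$$
Connect two copies by $u^{(1)}=-\xi_1^{(2)}$ and
$u^{(2)}=-\xi_2^{(1)}$. Then $\det M=p_0^2-p_1p_2=1$, so all fourteen
eigenvalues equal $-1$ for every $\theta$. On the other hand,
$p_m(-1)=-p_m(1)$ for $m=0,1,2$. For odd $N$, every $h\in\V^N$
therefore has a zero in $[-1,1]\subset\mathcal C_5$. Hence $S(\Sigma)$
is the set of positive even integers.
\end{exmp}

\subsection{Stability problem for distinct subsystems}

\begin{thm}\label{thm:groups}
A family $\F$ of nonempty subsets of $\{1,\dots,N\}$ is the family of
stabilizable groups of some network (\ref{sys}) if and only if it is
closed under disjoint unions. In that case the network can be chosen
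with $L=2$ and one input per subsystem, and so that every member of
$\F$ is exactly stabilizable.
\end{thm}

\begin{proof}
The condition is necessary, because controllers for disjoint groups
can be run side by side.

Conversely, let $\F$ be closed under disjoint unions. To an index that
lies in no member of $\F$, assign the subsystem $\dot x_i=x_i$, with
$B_i=0$. No group containing it is stabilizable, so such indices can
be ignored.

For $F\in\F$, let $\mathcal E_F$ be the multiplicative group of sign
vectors $\varepsilon^F\in\{-1,1\}^F$ whose entries have product $1$.
Let $\mathcal E=\prod_{F\in\F}\mathcal E_F$, and choose distinct
points $\tau_\varepsilon\in[-1,1]$, $\varepsilon\in\mathcal E$.
Evaluation at these points maps $\R[\tau]$ onto $\R^{\mathcal E}$. By
Lemma~\ref{lem:lift}, for each $F\in\F$ there is a real polynomial
matrix $U_F$, with rows and columns indexed by $F$, such that
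\begin{equation}\label{UF}
\det U_F=1,\qquad U_F(\tau_\varepsilon)=\diag(\varepsilon^F)
\quad(\varepsilon\in\mathcal E).
\end{equation}
Let $\V_i$ be spanned by the entries of column $i$ of all the $U_F$
with $i\in F$. These entries do not all vanish at $0$, since $U_F(0)$
is invertible. Take the subsystems $\Sigma(\V_i)$ and $\rho=5$. By
Proposition~\ref{prop}(i), every $F\in\F$ is exactly stabilizable.

Let $H\notin\F$ be a group. The space $\V_H$ is spanned by products
$$
h=\prod_{i\in H}(U_{F_i})_{j_i,i},\qquad i,j_i\in F_i\in\F .
$$
We claim that each of them satisfies
\begin{equation}\label{sumzero}
\sum_{\varepsilon\in\mathcal E}h(\tau_\varepsilon)=0 .
\end{equation}
This is clear from (\ref{UF}) if some $j_i\ne i$. Otherwise, put
$H_F=\{i\in H:F_i=F\}\subseteq F$. Then
$$
\sum_{\varepsilon\in\mathcal E}h(\tau_\varepsilon)=
\prod_{F\in\F}\ \sum_{\varepsilon^F\in\mathcal E_F}\
\prod_{i\in H_F}\varepsilon^F_i .
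$$
If each $H_F$ were empty or equal to $F$, then $H$ would be a disjoint
union of members of $\F$, which is excluded. So some $H_F$ is a
nonempty proper subset of $F$. Changing one sign in $H_F$ and one in
$F\setminus H_F$ shows that the corresponding factor is zero.

By linearity, (\ref{sumzero}) holds for all $h\in\V_H$. Each such $h$
is real, so it has a zero in $[-1,1]\subset\mathcal C_5$. By
Proposition~\ref{prop}(ii), $H$ is not stabilizable.
\end{proof}

Theorem~\ref{thm:groups} concerns which subsystems have to cooperate.
The next result shows that a sparse communication graph, such as a
ring, need not be enough for this cooperation.

\begin{thm}\label{thm:links}
For every $N\ge2$ there is a network of $N$ single-input subsystems,
with $L=2$, that has the following properties.
\begin{enumerate}
\item[(i)] The whole network is exactly stabilizable, and no smaller
group is stabilizable.
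\item[(ii)] For every stabilizing controller (\ref{ctrl}) and every
$i$, the $N-1$ rows $C_{ji}(s)$, $j\ne i$, are linearly independent
over $\R(s)$. In particular, no block $C_{ji}$ with $j\ne i$ is zero.
\end{enumerate}
\end{thm}

\begin{proof}
Consider real functions $\Psi$ of an $N\times N$ matrix that are
linear in each column. Call $\Psi$ \emph{degenerate} if there are an
index $i$ and a unit vector $v$ such that $\Psi(X)=0$ whenever column
$i$ of $X$ equals $v$. The degenerate forms of norm one, in any fixed
norm, make up a compact set $\mathcal D=-\mathcal D$.

Every $\Psi\in\mathcal D$ takes a negative value on $SL_N(\R)$.
Indeed, suppose that $\Psi\ge0$ there. When $a$ times one column of a
matrix in $SL_N(\R)$ is added to another, the value of $\Psi$ is an
affine nonnegative function of $a\in\R$, hence constant. These
operations generate $SL_N(\R)$, so $\Psi$ is constant on $SL_N(\R)$.
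By scaling one column and using continuity, $\Psi$ is a multiple of
the determinant. This is impossible, since a nonzero multiple of the
determinant is not degenerate.

By compactness, there is a finite set $\mathcal X\subset SL_N(\R)$ on
which every $\Psi\in\mathcal D$ takes both signs. Add to $\mathcal X$
the diagonal sign matrices of determinant one. By
Lemma~\ref{lem:lift}, there is a real polynomial matrix $U(\tau)$ with
$\det U=1$ that takes every value in $\mathcal X$ on $[-1,1]$. Let
$U_i$ be its $i$th column and let $\V_i$ be the span of the entries of
$U_i$. Take the subsystems $\Sigma(\V_i)$ and $\rho=5$. The proof of
Theorem~\ref{thm:groups}, with $\F=\{\{1,\dots,N\}\}$, gives (i).

Consider a stabilizing controller. Since $\Pi$ is compact, it remains
stabilizing when $A_c$ is replaced by $A_c-\epsilon I$ with $\epsilon$
small. This replaces $C(s)$ by $C(s+\epsilon)$, which does not affect
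(ii). We may thus assume that $1$ is not an eigenvalue of $A_c$. By
Lemma~\ref{lem:real}, there are constant matrices $O_i$ and rows $o_i$
with $\nu_i(1,\cdot)=O_iU_i$ and $p_0^{(i)}=o_iU_i$. Hence column $i$
of $M(1,\cdot)$ equals $T_iU_i$, where the $N\times N$ matrix $T_i$
has row $i$ equal to $o_i-C_{ii}(1)O_i$ and row $j\ne i$ equal to
$-C_{ji}(1)O_i$.

Suppose that some $T_i$ is singular. Then
$\Psi(X)=\det(T_1Xe_1,\dots,T_NXe_N)$ is degenerate, so it is zero or
it takes both signs on $\mathcal X$. In both cases
$\det M(1,\tau)=\Psi(U(\tau))$ has a zero in $[-1,1]$, contrary to
Proposition~\ref{prop}(ii). So every $T_i$ is invertible, and the rows
$C_{ji}(1)$, $j\ne i$, are linearly independent. This implies (ii).
\end{proof}

\subsection{Stability problem for identical subsystems}

For identical subsystems, infinitely many group sizes may have to be
excluded with one finite radius. We do this with a winding number,
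which requires the uniformity of Lemma~\ref{lem:schwarz} in the
degree.

\begin{thm}\label{thm:copies}
A set $S$ of positive integers equals $S(\Sigma)$ for some polytopic
subsystem $\Sigma$ if and only if it is closed under addition. In that
case $\Sigma$ can be chosen with $L=3$ and one input, and so that $N$
copies are exactly stabilizable for every $N\in S$. If the greatest
common divisor of $S$ is $1$ or $2$, one can take $L=2$.
\end{thm}

\begin{proof}
Necessity follows as in Theorem~\ref{thm:groups}, and $\dot x=x$
realizes the empty set. Let $S$ be nonempty and closed under addition,
with greatest common divisor $\delta$. It is classical that $S$ has
finitely many generators $q_1,\dots,q_k$ and contains all multiples of
$\delta$ from some positive integer $N_0$ on \cite{RG}.

\smallskip
\textit{Step 1: construction for $L=3$.}
Let $\Omega=\{\omega\in\C^k:\omega_m^{q_m}=1\text{ for all }m\}$ and
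$\kappa=e^{\ii\pi/4}$. Choose distinct numbers $r_\omega\in(0,1)$,
$\omega\in\Omega$, and put
$$
\tau_\omega=\kappa r_\omega e_1,\qquad
\hat\tau(z)=\kappa\Big(\frac{z+z^{-1}}{2},\,
\frac{z-z^{-1}}{2\ii}\Big).
$$
Consider the homomorphism
$$
\ev:\R[\tau_1,\tau_2]\to\C^\Omega\times\C[z,z^{-1}],\qquad
\ev(p)=\big((p(\tau_\omega))_\omega,\ p(\hat\tau(z))\big).
$$
It is surjective. Indeed, the components of $\ev(\tau_1^2+\tau_2^2)$
are the constants $\ii r_\omega^2$ and $\ii$, which are distinct
points of the open upper half-plane. A real polynomial in one variable
can take arbitrary complex values at such points, so the image
contains $\C^\Omega\times\C$. It then also contains $(0,z^{\pm1})$,
because $z^{\pm1}=\kappa^{-1}(\hat\tau_1\pm\ii\hat\tau_2)$.

The element $a_m=((\omega_m)_\omega,z)$ is invertible. By
Lemma~\ref{lem:lift}, there is a real polynomial matrix $U_m$ of size
$q_m$ with
$$
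\det U_m=1,\qquad \ev(U_m)=\diag(a_m,\dots,a_m,a_m^{1-q_m}).
$$
In particular,
\begin{equation}\label{Um}
U_m(\tau_\omega)=\omega_mI,\qquad
U_m(\hat\tau(z))=\diag(z,\dots,z,z^{1-q_m}).
\end{equation}
Let $\V$ be spanned by all the entries of $U_1,\dots,U_k$, and let
$d_0$ be their largest degree. Take $\Sigma=\Sigma(\V)$ and
$\rho=5+4d_0N_0$. By Proposition~\ref{prop}(i), $q_m$ copies are
exactly stabilizable for each $m$. Hence so are $N$ copies for every
$N\in S$.

Conversely, suppose that $N$ copies are stabilizable. By
Proposition~\ref{prop}(ii), some $h\in\V^N$ has no zero in
$\mathcal C_\rho$.

\smallskip
\textit{Step 2: $\delta$ divides $N$.}
The exponents of $z$ in (\ref{Um}) are congruent to $1$ modulo
$\delta$. Therefore $h(\hat\tau(z))=z^N\tilde h(z^\delta)$ for a
Laurent polynomial $\tilde h$. As $z$ runs over the unit circle,
$\hat\tau(z)$ runs over the boundary of the disc
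$$
\{\kappa x:\ x\in\R^2,\ \|x\|\le1\}\subset\mathcal C_\rho .
$$
Since $h$ has no zero on this disc, the winding number of
$h(\hat\tau(z))$ about $0$ is zero. It also equals $N$ plus $\delta$
times the winding number of $\tilde h$ on the unit circle. So $\delta$
divides $N$.

\smallskip
\textit{Step 3: $N$ belongs to $S$.}
Suppose not. By Step 2, $N<N_0$. Consider a product of $N$ entries, of
which $N_m$ come from $U_m$. By (\ref{Um}), its value at $\tau_\omega$
is a constant times $\prod_m\omega_m^{N_m}$. Since $N\notin S$, some
$N_m$ is not divisible by $q_m$, so the sum of these values over
$\Omega$ is zero. By linearity,
$$
\sum_{\omega\in\Omega}h(\tau_\omega)=0 .
$$
But $\deg h\le d_0N$ and $2\pi d_0N/\rho<\pi/2$. By
Lemma~\ref{lem:arg}, every $h(\tau_\omega)/h(0)$ has positive real
part, which is a contradiction.

\smallskip
\textit{Step 4: two vertices when $\delta\le2$.}
Use one variable and $\tau_\omega=\kappa r_\omega$. Replace the last
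component of $\ev(p)$ by $(p(1),p(-1))\in\R\times\R$, and replace $z$
by $(1,-1)$. The new homomorphism is surjective by Lagrange
interpolation, and we define $U_m$, $\V$ and $\rho$ as before. Step 2
is void if $\delta=1$. If $\delta=2$, then $U_m(\pm1)=\pm I$, so
$h(-1)=(-1)^Nh(1)$. As $h$ is real and has no zero in $[-1,1]$, $N$ is
even. Step 3 is unchanged.
\end{proof}

The order of this subsystem depends on $S$. The least number of copies
needed, however, cannot be bounded in terms of the order and the
number of vertices.

\begin{thm}\label{thm:seven}
For every $q\ge2$ there is a subsystem with seven states, one input
and $L=2$ such that $q$ copies are exactly stabilizable and no smaller
number of copies is stabilizable.
\end{thm}

\begin{proof}
Let $\varphi=\pi/q$, $a=\cos\varphi+\tau\sin\varphi$ and
$c=1+\tau^2$. Let $\V$ have the basis $p_0=c$, $p_1=a-c\cos\varphi$,
$p_2=\tau c$. With $d=2$, the subsystem $\Sigma(\V)$ has seven states.
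Take $\rho=6q^2$.

Let $1\le N<q$, and suppose that $h\in\V^N$ has no zero in
$\mathcal C_\rho$. Then $\deg h\le3N$, $h(0)$ is real and
$h(\ii)\in e^{\ii N\varphi}\R$. So every argument of $h(\ii)/h(0)$ has
modulus at least $\pi/q$. Lemma~\ref{lem:arg} gives one of modulus at
most $\pi N/q^2<\pi/q$, a contradiction. By
Proposition~\ref{prop}(ii), $N$ copies are not stabilizable.

To treat $q$ copies, put
$$
\mathcal P_m=\{h\in\R[\tau]:\ \deg h\le2m+1,\
h(\ii)\in e^{\ii m\varphi}\R\},
$$
so that $\mathcal P_1=\V$. Let $m\ge2$ and $h\in\mathcal P_m$. Since
$a(\ii)=e^{\ii\varphi}$, we can write $h=r_1a^m+ch_1$ with $r_1\in\R$
and $\deg h_1\le2m-1$. The numbers $e^{\ii m\varphi}$ and
$e^{\ii(m-1)\varphi}$ form a real basis of $\C$. So
$h_1=r_2a^m+h_2$ with $r_2\in\R$ and $h_2\in\mathcal P_{m-1}$. Thus
$$
h=a\,(r_1+r_2c)a^{m-1}+c\,h_2\in a\mathcal P_{m-1}+c\mathcal P_{m-1}.
$$
Since $1\in\mathcal P_q$, iteration gives
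$1=\sum_{j=1}^qa^{j-1}c^{q-j}v_j$ with $v_j\in\V$. This sum is the
expansion along the last row of
$$
\det\begin{pmatrix}
a&-c&&\\
&\ddots&\ddots&\\
&&a&-c\\
v_1&\cdots&v_{q-1}&v_q
\end{pmatrix}.
$$
All entries belong to $\V$, so Proposition~\ref{prop}(i) applies.
\end{proof}

\subsection{Reliable guaranteed cost control}\label{sec:rel}

We now add the interconnections, failures and cost of \cite{PRR}.
Take a group $H$ of single-input subsystems and place an integrator
before each input. With $\hat x_i=(x_i,v_i)$, consider
\begin{equation}\label{aug}
\left\{
\begin{array}{l}
\dot x_i=A_i(\alpha)x_i+B_i(\alpha)v_i,\\[1ex]
\dot v_i=u_i^F+\sum_{j\in H,\,j\ne i}g_{ij}(t,\hat x_j),\\[1ex]
u_i^F=\lambda_iu_i+\phi_i(u_i).
\end{array}\right.
\end{equation}
The unknown functions satisfy
$|g_{ij}(t,\hat x_j)|\le\|W_{ij}\hat x_j\|$ and
$|\phi_i(u_i)|\le\gamma_i|u_i|$. The cost is
$$
J=\int_0^\infty\ell\,dt,\qquad
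\ell=\sum_{i\in H}\big(\hat x_i^TQ_i\hat x_i+R_i(u_i^F)^2\big),
\qquad Q_i>0,\ R_i>0 .
$$
We call a constant gain a \emph{reliable guaranteed cost control} if
there is a continuous matrix function $X(\alpha)>0$ such that
$\frac{d}{dt}\hat x^TX(\alpha)\hat x+\ell<0$ for $\hat x\ne0$, for all
$\alpha\in\Pi$ and all admissible $g_{ij}$ and $\phi_i$. The closed
loop is then exponentially stable and
$J\le\hat x(0)^TX(\alpha)\hat x(0)$. This is the notion of \cite{PRR},
without structural restrictions on the gain or on $X(\alpha)$. The
following transfer uses the usual high-gain backstepping argument.

\begin{thm}\label{thm:rel}
Let $0\le\gamma_i<\lambda_i$ for all $i$, and let the matrices
$W_{ij}$ and the weights $Q_i>0$, $R_i>0$ be arbitrary.
\begin{enumerate}
\item[(i)] If a constant gain $K$ stabilizes $H$, then $u=-k(v-Kx)$ is
a reliable guaranteed cost control for (\ref{aug}) for all large $k$.
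\item[(ii)] If $H$ is not stabilizable, then no finite-order LTI
controller stabilizes (\ref{aug}) for all $\alpha\in\Pi$, even when
$g_{ij}=0$ and $\phi_i=0$.
\end{enumerate}
Hence, for the subsystems constructed in Theorems~\ref{thm:groups}
and~\ref{thm:copies}, a reliable guaranteed cost control exists if and
only if $H\in\F$, respectively $|H|\in S$.
\end{thm}

\begin{proof}
(i) Let $A(\alpha)$ and $B(\alpha)$ be the block diagonal matrices of
the group, and put $A_K=A+BK$. The solution $X_0(\alpha)$ of
$A_K^TX_0+X_0A_K=-2I$ is positive definite and continuous on $\Pi$.
With $z=v-Kx$,
$$
\dot x=A_Kx+Bz,\qquad \dot z=u^F+g-K(A_Kx+Bz),
$$
where $g$ stacks the interconnection terms. Since $u=-kz$, we have
$z^Tu^F\le-k\mu\|z\|^2$ with $\mu=\min_i(\lambda_i-\gamma_i)>0$. So
$V_0=x^TX_0x+z^Tz$ satisfies
$$
\dot V_0\le-2\|x\|^2+c_1\|z\|(\|x\|+\|z\|)-2k\mu\|z\|^2,
$$
where $c_1$ does not depend on $k$, $\alpha$ or the unknown functions.
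If $2k\mu\ge1+c_1+c_1^2/4$, then $\dot V_0\le-\|x\|^2-\|z\|^2$. For
each such $k$ there is a constant $c_2$ with
$\ell\le c_2(\|x\|^2+\|z\|^2)$. The quadratic form $(c_2+1)V_0$
defines the required $X(\alpha)$.

(ii) Such a controller, together with the gains $\lambda_i$ and the
integrators, would be a stabilizing controller (\ref{ctrl}) for $H$.
\end{proof}

For the network of Theorem~\ref{thm:links}, the system (\ref{aug})
thus has a constant reliable guaranteed cost control. It has no
stabilizing decentralized LTI controller, since for $g_{ij}=0$ and
$\phi_i=0$ such a controller would stabilize each subsystem alone.

\begin{rem}
Allowing full decision matrices in the LMI of \cite{PRR} does not
produce these gains. For the stacked uncoupled system, the stability
part of that LMI reads
$$
\begin{pmatrix}
-(V+V^T)&*&*\\
A_kV+B_k\bar N+Y_k&-Y_k&*\\
V&0&-Y_k
\end{pmatrix}<0,\qquad k=1,\dots,L,
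$$
where $*$ denotes the symmetric entries and the gain is
$\bar NV^{-1}$. The matrices $A_k$ and $B_k$ are block diagonal. So
the principal submatrix belonging to subsystem $i$ is the same LMI in
the $i$th diagonal blocks of $V$, $\bar N$ and $Y_k$. Feasibility for
a group therefore implies that each member is stabilizable alone.
\end{rem}

\section{Conclusions}

A common unknown parameter can by itself rule out decentralized LTI
control of polytopic subsystems. We have determined which groups it
can force to cooperate. For a finite network, the possible families of
stabilizable groups are exactly those closed under disjoint unions.
For identical subsystems, the possible sets of stabilizable sizes are
exactly those closed under addition. Complete communication may be
necessary. With input integrators, the two classifications persist
under partial actuator failures and matched interconnections.

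The subsystems were built for these purposes, and we do not claim that
their behaviour is typical. The positive results use that the
parameter is constant and common. The negative results do not cover
time-varying or nonlinear controllers. We leave open whether two
vertices suffice in Theorem~\ref{thm:copies} when the greatest common
divisor exceeds two.

\end{document}
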